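\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\DeclareMathOperator{\mse}{mse}
\newcommand{\EE}{\mathbb E}
\newcommand{\CC}{\mathbb C}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}

\begin{document}

\title{A Short Proof of the Capacity of the Gaussian Cognitive Interference Channel in the ``Primary Decodes Cognitive'' Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rini, Tuninetti and Devroye determined the capacity region of the Gaussian cognitive interference channel in the ``primary decodes cognitive'' regime, a part of the ``strong interference'' regime defined by two inequalities on the gains and powers. This paper gives a short, self-contained proof of their theorem, for complex gains and under the same hypotheses. We show:
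(1) that the two inequalities are the endpoint cases of one lower bound on a mean square error;
(2) that, by a single Pythagorean identity, this bound prevents the primary receiver from estimating the dirty paper codeword better than the cognitive receiver does; and
(3) that the outer bound is then achieved by codewords drawn uniformly from balls, with an error analysis that compares volumes.
The achievability proof uses no general inner bound and evaluates no mutual information.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In the \emph{cognitive interference channel}~\cite{DMT}, two transmitter-receiver pairs share a medium. The \emph{primary} transmitter knows its own message, and the \emph{cognitive} transmitter is given both messages in advance. The latter can therefore spend part of its power relaying the primary signal, and can pre-code its own message against that signal.

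\smallskip
\noindent
{\bf Past work.}
For Gaussian noise, capacity was found under ``weak interference'' in~\cite{WVA,JV} and under ``very strong interference'' in~\cite{MYK}. An outer bound for the whole ``strong interference'' regime appears in~\cite{MGKS}. Rini, Tuninetti and Devroye~\cite[Th.~III.1]{RTD10}, \cite[Th.~V.1]{RTD12} proved this bound tight in the ``primary decodes cognitive'' regime. The special case with no interference at the cognitive receiver is also in~\cite{JMGSC}. The result was carried over to a channel with a common cognitive message in~\cite{RH}, and combined with superposition coding to cover more channels in~\cite{RKG}.

The proofs in~\cite{RTD10,RTD12,RH,RKG} start from an inner bound for discrete memoryless channels, obtained by binning and joint decoding, and specialize it to Gaussian inputs. One rate constraint must then be shown to be redundant. In~\cite{RTD10} this is done by finding the rate of mismatched dirty paper coding in closed form, turning a comparison of two such rates into an algebraic inequality, and testing that inequality at the two extreme power splits. The authors remark that this route gives no interpretation of the resulting conditions.

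\smallskip
\noindent
{\bf Contributions.}
The capacity theorem is that of~\cite{RTD10}; what we offer is a simpler proof. In particular:
\\1) We identify the hypotheses with a bound on the error in estimating the primary input from the cognitive output.
\\2) We replace the closed-form rates and their comparison by one identity between orthogonal sums.
\\3) We replace the general inner bound by a direct volume count, which reaches each boundary point of the outer bound.

Several ingredients are borrowed. The auxiliary variable is Costa's~\cite{Costa}, and its orthogonality property is well known (see~\cite{CL}). The choice of inputs, and the idea that the cognitive codeword helps the primary receiver, come from~\cite{RTD10}. The sphere-packing picture of dirty paper coding can be found in~\cite[Sec.~10.3]{TV}. Decoding through a list, and leaving an auxiliary codeword unresolved, are standard devices~\cite{CE,NE}.

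\smallskip
\noindent
{\bf Organization.}
Section~\ref{sec:model} sets up the channel and recalls the outer bound, with a proof. Section~\ref{sec:capacity} proves the capacity theorem. Section~\ref{sec:further} compares the argument with earlier ones and recovers the gap result of~\cite{RTD10}. Section~\ref{sec:conclusion} concludes.

\section{Channel model and known results}
\label{sec:model}

The Gaussian cognitive interference channel (G-CIFC) in standard form is
\begin{equation}
Y_1=X_1+aX_2+Z_1,\qquad Y_2=bX_1+X_2+Z_2,
\label{eq:channel}
\end{equation}
where $a\in\CC$ and $b\ge0$; our $b$ is written $|b|$ in~\cite{RTD10}. The noises are memoryless $\mathcal N_{\CC}(0,1)$. Each receiver sees only one of them, so we may take them to be independent.

The messages $W_1,W_2$ are independent and uniform, with rates $R_1,R_2$. A code of length $N$ sends $\bx_1(W_1,W_2)$ and $\bx_2(W_2)$ in $\CC^N$, subject to $\EE\|\bx_i\|^2\le NP_i$, and receiver~$i$ estimates $W_i$ from $\by_i$. (The codes built below meet the power constraints codeword by codeword.) The capacity region is the closure of the set of rate pairs at which both error probabilities can be made to vanish as $N\to\infty$.

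We assume $b>1$ and $P_1,P_2>0$; zero powers are dealt with in the proof of Th.~\ref{thm:main}. Logarithms are in base two, $\Ccal(x)=\log(1+x)$, and for $\rho\in[0,1]$ we put
\begin{align*}
p=p(\rho)&=(1-\rho^2)P_1,\\
H=H(\rho)&=1+b^2P_1+P_2+2b\rho\sqrt{P_1P_2}.
\end{align*}

\begin{thm}{\bf ``Strong interference'' outer bound of~\cite{MGKS}.}
\label{thm:outer}
For $b>1$, every pair in the capacity region satisfies
\begin{equation}
R_1\le\Ccal(p(\rho)),\qquad R_1+R_2\le\log H(\rho)
\label{eq:outer}
\end{equation}
for some $\rho\in[0,1]$.
\end{thm}

With $\alpha=1-\rho^2$, this is the bound of~\cite[Th.~II.1]{RTD10}, whose separate constraint on $R_2$ is redundant when $b>1$. We include the standard argument for completeness.

\begin{proof}
Given $W_2$, receiver~2 can simulate $\by_1$ by adding independent Gaussian noise of variance $1-b^{-2}$ to $(\by_2-\bx_2)/b+a\bx_2$. Hence $I(W_1;\by_1|W_2)\le I(W_1;\by_2|W_2)$, and Fano's inequality gives
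\begin{align*}
NR_1&\le h(\by_1|W_2)-h(\bz_1)+o(N),\\
N(R_1+R_2)&\le I(W_1;\by_2|W_2)+I(W_2;\by_2)+o(N)\\
&=h(\by_2)-h(\bz_2)+o(N).
\end{align*}
Let $r=\Re\,\EE\langle\bx_1,\bx_2\rangle/(N\sqrt{P_1P_2})\in[-1,1]$ and $\mathbf d=\bx_1-r\sqrt{P_1/P_2}\,\bx_2$. Then $h(\by_1|W_2)\le h(\mathbf d+\bz_1)$, while $\EE\|\mathbf d\|^2\le Np(|r|)$ and $\EE\|\by_2\|^2\le NH(|r|)$. White Gaussian vectors maximize entropy at a given power, so \eqref{eq:outer} follows along a subsequence on which $|r|$ converges. The union of the regions~\eqref{eq:outer} is compact, so it also contains all limits of achievable pairs.
\end{proof}

\section{The capacity result}
\label{sec:capacity}

We show first that the corner point
\[
A(\rho)=\big(\Ccal(p),\ \log H-\Ccal(p)\big)
\]
of~\eqref{eq:outer} is achievable whenever a certain estimation error is large enough. We then bound that error from below.

\subsection{Achievable scheme}

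Fix $\rho\in[0,1]$ and set
\[
c=\rho\sqrt{P_1/P_2},\qquad \mu=\frac{p}{1+p},\qquad \lambda=\mu(a+c).
\]
Let $X,X_2,Z_1,Z_2$ be independent zero-mean proper Gaussian scalars with variances $p,P_2,1,1$. Define
\[
X_1=X+cX_2,\qquad U=X+\lambda X_2,
\]
and let $Y_1,Y_2$ be given by~\eqref{eq:channel}. Then $\EE|X_1|^2=P_1$, $\EE[X_1X_2^*]=\rho\sqrt{P_1P_2}$ and $\EE|Y_2|^2=H$. The difference
\begin{equation}
D=U-\mu Y_1=\frac{X-pZ_1}{1+p}
\label{eq:D}
\end{equation}
has variance $\mu$. It is orthogonal to $X+Z_1$, $X_2$ and $Z_2$, and hence also to $Y_1$.

Write $\mse(S|T)$ for the least mean square error of a linear estimate of $S$ from the variables $T$. The two errors that matter at the primary receiver are
\begin{align*}
v_1&=\mse(U|Y_2)=\EE|U-t_1Y_2|^2,\\
v_2&=\mse(X_2|U,Y_2)=\EE|X_2-t_2U-t_3Y_2|^2,
\end{align*}
where the $t_i$ are optimal coefficients. We never need their values. A covariance determinant is the product of the successive Gram--Schmidt errors, in any order. The orders $(Y_2,U,X_2)$ and $(X_2,U,Y_2)$ give
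\begin{equation}
H\,v_1v_2=P_2\cdot p\cdot1.
\label{eq:gram}
\end{equation}

\begin{lem}
\label{lem:code}
If $\rho<1$ and $v_1\ge\mu$, then $A(\rho)$ lies in the capacity region.
\end{lem}

\begin{proof}
Let $B(v)=\{\mathbf s\in\CC^N:\|\mathbf s\|^2\le Nv\}$. Its volume is proportional to $v^N$. Since $H>1+p>1$, the rates given by
\[
2^{R_1}=\frac{1+p}{\theta^4},\qquad 2^{R_2}=\frac{H}{(1+p)\theta^2}
\]
are positive for $\theta>1$ close to $1$, and they tend to $A(\rho)$ as $\theta\downarrow1$. It suffices to achieve them for each such $\theta$.

\smallskip
\emph{Codebooks.}
Let $G=(\sqrt p+|\lambda|\sqrt{P_2})^2$. Draw $\lceil2^{NR_2}\rceil$ primary words uniformly from $B(P_2)$. For each of the $\lceil2^{NR_1}\rceil$ cognitive messages, draw a bin of $L=\lceil(\theta^2G/p)^N\rceil$ cognitive words uniformly from $B(G)$. All draws are independent. Each ceiling costs at most a factor two, so the number of cognitive words is
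\[
K\le4\big(G/(\theta^2\mu)\big)^N.
\]

\emph{Encoding.}
Transmitter~2 sends the primary word $\bx_2$ indexed by $W_2$. Transmitter~1 finds the first word $\bu$ in bin $W_1$ such that $\bx=\bu-\lambda\bx_2\in B(p/\theta)$, and sends $\bx_1=\bx+c\bx_2$. If there is no such word, or if $\bx_1\notin B(P_1)$, it sends zero and we count an error. In the analysis we may therefore let $\by_1,\by_2$ be the outputs that $\bx+c\bx_2$ and $\bx_2$ would produce.

\smallskip
\emph{Decoding.}
Candidate words $\bu'$ and $\bx_2'$ are subjected to the tests
\begin{subequations}
\label{eq:tests}
\begin{align}
\bu'-\mu\by_1&\in B(\theta\mu),\label{eq:test1}\\
\bu'-t_1\by_2&\in B(\theta v_1),\label{eq:test2}\\
\bx_2'-t_2\bu'-t_3\by_2&\in B(\theta v_2).\label{eq:test3}
\end{align}
\end{subequations}
Receiver~1 outputs the bin of a cognitive word that passes~\eqref{eq:test1}. Receiver~2 lists all cognitive words that pass~\eqref{eq:test2}, and outputs the index of a primary word that passes~\eqref{eq:test3} with some member of the list. We fix the messages and bound the error probability in three steps.

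\smallskip
\emph{1) The encoder finds a word.}
The ball $\lambda\bx_2+B(p/\theta)$ lies inside $B(G)$ and fills a fraction $q=(p/(\theta G))^N$ of it, whatever $\bx_2$ is. The search thus fails with probability $(1-q)^L\le\exp(-\theta^N)$. From now on we condition on its success. Because $q$ does not depend on $\bx_2$, the vectors $\bx,\bx_2,\bz_1,\bz_2$ are then independent, with $\bx$ uniform on $B(p/\theta)$ and $\bx_2$ uniform on $B(P_2)$.

\smallskip
\emph{2) The transmitted words pass.}
Each of these four vectors has zero-mean uncorrelated entries of bounded variance. The inner product of any two of them therefore has second moment $O(N)$, and is $o(N)$ in probability. Their squared norms, divided by $N$, are at most $p/\theta$, $P_2$, $1+o(1)$ and $1+o(1)$, again in probability.

For $(\bu',\bx_2')=(\bu,\bx_2)$, each left side in~\eqref{eq:tests} is the same linear combination of $\bx,\bx_2,\bz_1,\bz_2$ as its scalar counterpart is of $X,X_2,Z_1,Z_2$. Expanding the squares bounds the three normalized squared norms by $\mu+o(1)$, $v_1+o(1)$ and $v_2+o(1)$. Here $\mu>0$, and $v_1,v_2>0$ by~\eqref{eq:gram}. In the same way $\|\bx_1\|^2/N\le p/\theta+\rho^2P_1+o(1)$, where $p/\theta+\rho^2P_1<P_1$. So all three tests and the power constraint hold with probability tending to one.

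\smallskip
\emph{3) No wrong message passes.}
Condition further on $\bx_2$, on $\bu$ and its position in the bin, and on the noises. This fixes $\by_1$ and $\by_2$. The other words remain independent. Those that the encoder skipped are uniform on a subset of $B(G)$ of relative volume $1-q$, which is at least $1/2$ for large $N$. The rest keep their original law. Hence the mean number of cognitive words other than $\bu$ in any given translate of $B(\theta v)$ is at most
\begin{equation}
2K(\theta v/G)^N\le8\,\theta^{-N}(v/\mu)^N.
\label{eq:count}
\end{equation}
Taking $v=\mu$, a wrong word passes~\eqref{eq:test1} with probability at most $8\theta^{-N}$. Taking $v=v_1$, the list of receiver~2 has mean size at most
\begin{equation}
1+8\,\theta^{-N}(v_1/\mu)^N\le9\,(v_1/\mu)^N.
\label{eq:list}
\end{equation}
This is the only use of the hypothesis $v_1\ge\mu$.

There are at most $2^{NR_2}$ wrong primary words, and they are independent of the list. Each passes~\eqref{eq:test3} with a given member of the list with probability at most $(\theta v_2/P_2)^N$. By the union bound, \eqref{eq:gram} and $p/\mu=1+p$, the probability that any of them passes is at most
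\[
9\left(2^{R_2}\,\frac{\theta v_1v_2}{\mu P_2}\right)^{N}
=9\left(2^{R_2}\,\frac{\theta(1+p)}{H}\right)^{N}
=9\,\theta^{-N}.
\]

The probability of any error, averaged over codebooks and messages, thus tends to zero. It therefore does so for some sequence of fixed codebooks.
\end{proof}

\subsection{The estimation error $v_1$}

The two outputs in~\eqref{eq:channel} are related by
\begin{equation}
Y_2+bZ_1=bY_1+(1-ab)X_2+Z_2.
\label{eq:outputs}
\end{equation}
Compared with $bY_1$, the output $Y_2$ has less noise power, by $b^2-1$, but carries the extra term $(1-ab)X_2$. The next lemma says that $v_1\ge\mu$ as soon as the part of this term that cannot be predicted from $Y_1$ makes up for the missing noise.

\begin{lem}
\label{lem:pyth}
We have $v_1\ge\mu$ whenever
\begin{equation}
|1-ab|^2\,\mse(X_2|Y_1)\ge b^2-1.
\label{eq:star}
\end{equation}
\end{lem}

\begin{proof}
Write $t=t_1$. By~\eqref{eq:D} and~\eqref{eq:outputs},
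\begin{equation}
(U-tY_2)-tbZ_1=D+F-tZ_2,
\label{eq:pyth}
\end{equation}
where $F=(\mu-tb)Y_1-t(1-ab)X_2$. The two terms on the left are orthogonal, because $Z_1$ is independent of $(U,Y_2)$. The three terms on the right are orthogonal, because $D$ is orthogonal to $Y_1,X_2,Z_2$, and $Z_2$ to $Y_1,X_2$. Therefore
\[
v_1+|t|^2b^2=\mu+\EE|F|^2+|t|^2.
\]
Up to sign, $F$ is the error of a linear estimate of $t(1-ab)X_2$ from $Y_1$. So $\EE|F|^2\ge|t|^2(b^2-1)$ by~\eqref{eq:star}, and $v_1\ge\mu$.
\end{proof}

\subsection{The ``primary decodes cognitive'' capacity result}

\begin{thm}{\bf ``Primary decodes cognitive'' capacity of~\cite[Th.~III.1]{RTD10}.}
\label{thm:main}
Let $a\in\CC$, $b>1$ and $P_1,P_2\ge0$ satisfy
\begin{subequations}
\label{eq:cond}
\begin{align}
&P_2(1+P_1)|1-ab|^2\nonumber\\
&\quad\ge(b^2-1)(1+P_1+|a|^2P_2),\label{eq:cond0}\\
&P_2|1-ab|^2\nonumber\\
&\quad\ge(b^2-1)\big(1+P_1+|a|^2P_2+2\Re\{a\}\sqrt{P_1P_2}\big).\label{eq:cond1}
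\end{align}
\end{subequations}
Then the capacity region is the set of nonnegative pairs that satisfy~\eqref{eq:outer} for some $\rho\in[0,1]$.
\end{thm}

\begin{proof}
Condition~\eqref{eq:cond0} forces $P_2>0$. If $P_1=0$, then $R_1=0$ and the claim is Shannon's formula $\Ccal(P_2)$ for the primary link. So let $P_1,P_2>0$.

Since $Y_1=(a+c)X_2+(X+Z_1)$,
\[
\mse(X_2|Y_1)=\frac{P_2(1+p)}{1+p+|a+c|^2P_2}.
\]
Thus \eqref{eq:cond0} is~\eqref{eq:star} at $\rho=0$, and \eqref{eq:cond1} is~\eqref{eq:star} at $\rho=1$. The covariance matrix of $(X_1,X_2)$ is affine in $\rho$, and hence so is $\EE|X_2-sY_1|^2$ for each fixed $s\in\CC$. The minimum over $s$, which is $\mse(X_2|Y_1)$, is therefore concave in $\rho$, and \eqref{eq:star} holds on all of $[0,1]$. By Lemmas~\ref{lem:code} and~\ref{lem:pyth}, the capacity region contains $A(\rho)$ for $\rho<1$. Being closed, it also contains $A(1)$.

Now take a nonnegative pair satisfying~\eqref{eq:outer}, and increase $\rho$ until $R_1=\Ccal(p(\rho))$. The sum bound still holds, since $H$ increases with $\rho$. The pair is then dominated by $A(\rho)$, so it lies in the capacity region. Th.~\ref{thm:outer} gives the reverse inclusion.
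\end{proof}

\section{Further considerations}
\label{sec:further}

\subsection{On the relation to earlier proofs}

Since $\mu=\mse(U|Y_1)$, for $\rho<1$ the inequality $v_1\ge\mu$ is equivalent to $I(U;Y_1)\ge I(U;Y_2)$. The earlier proofs pass through the same inequality; it is explicit in~\cite[Th.~V.2]{RKG} and~\cite[Th.~5.3]{RH}. The savings are in the steps before and after it.

To obtain the inequality from~\eqref{eq:cond}, the proof in~\cite{RTD10} evaluates $I(U;Y_i)-I(U;X_2)$ at both receivers and compares the two formulas, in a calculation that is not displayed there. Identity~\eqref{eq:pyth} makes both the formulas and the calculation unnecessary: neither $v_1$ nor $v_2$ is ever computed. The reduction to two endpoints is justified in~\cite{RKG} by the concavity of the quadratic that results from this calculation. Here it follows from the definition of a least-squares error.

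To obtain capacity from the inequality, the earlier proofs invoke a rate region for general channels. That region rests on covering and packing lemmas for jointly typical sequences and on the elimination of the binning rate, and it must be transferred from finite alphabets to power-constrained Gaussian inputs. Lemma~\ref{lem:code} needs only the volume of a ball, the union bound and the weak law of large numbers. Its primary receiver does not have to identify the cognitive codeword. The size of the list is governed by $v_1$ and the volume searched per member by $v_2$, so only the product~\eqref{eq:gram} affects the rate.

\subsection{Approximate capacity results}

The two lemmas apply to each $\rho$ separately, so they also give the gap result of~\cite[Th.~IV.1]{RTD10}, by the time-sharing argument used there.

\begin{cor}
Let $b>1$ and $P_1,P_2>0$, and assume only~\eqref{eq:cond0}. If a nonnegative pair $(R_1,R_2)$ satisfies~\eqref{eq:outer} for some $\rho\in[0,1]$, then $(R_1,\max\{R_2-1,0\})$ and $(R_1/2,R_2/2)$ lie in the capacity region.
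\end{cor}

\begin{proof}
The lemmas give $A(0)$. The point $A(1)=(0,\log H(1))$ is reached by a point-to-point code with $X_1=\sqrt{P_1/P_2}\,X_2$. Time sharing between the two covers all nonnegative pairs with $R_1\le\Ccal(P_1)$ and $R_1+R_2\le\log H(0)$. It remains to note that $p(\rho)\le P_1$, that $1+P_1\le H(0)$, and that
\[
H(\rho)\le2H(0)-1\le H(0)^2.\qedhere
\]
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

For $b>1$, the ``primary decodes cognitive'' regime consists of the channels on which~\eqref{eq:star} holds at every input correlation $\rho\in[0,1]$. From this description, the capacity theorem of~\cite{RTD10} follows by one orthogonal decomposition and a volume count. We have not enlarged the set of channels for which capacity is known. When $v_1<\mu$, the transmitted word dominates the list size in~\eqref{eq:list}, and the count falls short of the sum-rate bound. It would be interesting to know whether a layered version of the count gives equally short proofs for schemes that split the primary message.

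\end{document}
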